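# On the Learnability of Regular DAG Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** DAG automata recognise languages of ordered acyclic graphs with no bound on the number of reentrancies or on the treewidth. We prove that deterministic DAG automata are MAT learnable in polynomial time, by an algorithm that returns the minimal automaton. We then go beyond determinism. Unambiguous DAG automata have a polynomial-time uniform membership problem. They can be learnt with polynomially many queries, provided that membership queries are written succinctly and hypotheses count runs modulo 2. This second learner can be made to run in polynomial time whenever the target remains unambiguous on infinite DAGs of bounded height. In contrast, admitting only single-rooted DAGs makes even the deterministic case cryptographically hard.

## 1 Introduction

Much of the data that computers reason about is acyclic without being tree-shaped. A wire in a circuit may feed several gates, and an entity mentioned in a sentence may take part in several events. Such sharing is called *reentrancy*. It is the reason why abstract meaning representations (AMRs) [3] are directed acyclic graphs (DAGs), and also the reason why algorithms for tree languages seldom carry over to them.

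Björklund, Björklund, and Ericson [5] studied how languages of such graphs can be inferred, and gave a learning algorithm for order-preserving DAG grammars. These grammars confine reentrancies to the leaves, and each of them generates graphs of bounded treewidth. *DAG automata* [11,16,7] are the finite-state model proposed for the same application. They bound the degree of a node, but place no restriction on the global shape of a graph. Two states suffice to recognise the Boolean circuits that evaluate to true, and no hyperedge replacement grammar generates this language.

In this paper, we show that DAG automata can be learnt from a *minimally adequate teacher* (MAT) [1]. The teacher answers *membership queries*, which ask whether a graph belongs to the target language $L$. It also answers *equivalence queries*, in which the learner submits a hypothesis and receives either the token $\bot$, meaning that it is correct, or an arbitrary graph that it misclassifies.

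Our first main result is that deterministic DAG automata are learnable in this model in polynomial time (Theorem 14). Every hypothesis is a deterministic DAG automaton, and the last one is minimal.

The second concerns unambiguous automata, which can be exponentially smaller. We show that they can be parsed in polynomial time (Theorem 3) and learnt with polynomially many queries (Theorem 23). For *strongly unambiguous* automata, the running time is polynomial as well (Theorem 28). This class contains the top-down and the bottom-up deterministic DAG automata, their products, and all unambiguous string and tree automata. Theorems 23 and 28 use succinct membership queries and hypotheses weighted over the two-element field.

The difficulty is that a DAG need not split into a subgraph and a context along a small boundary. We therefore test one edge at a time, by splicing whole graphs into it. This creates graphs with many roots, and Theorem 29 indicates that such queries cannot be avoided.

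MAT learners are known for deterministic string and tree automata [1,18,8], and for their weighted counterparts over fields [4,14]. The last of these works on succinctly represented trees. Beyond trees, there are learners for c-deterministic formal graph systems [9], pomset languages [10], and sound negotiations [15]. Shoudai et al. [19] identify graph languages with bounded interfaces in the limit, from positive data and membership queries. In all these settings, the input can be taken apart along a syntax tree or a sequence of small cuts. For DAG automata, Blum and Drewes [6] established the existence of minimal deterministic automata, and our basic operation is their edge swap. To our knowledge, no exact learning algorithm for DAG automata has been given before.

## 2 Preliminaries

*Numbers and matrices.* The two-element field is denoted by $\mathbb F$, the standard bilinear form by $\langle\cdot,\cdot\rangle$, and the trace by $\operatorname{tr}$. For a square matrix $M$ over $\mathbb F$ we have $\operatorname{tr}(M^2)=\operatorname{tr}(M)$, since the off-diagonal products cancel in pairs.

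*Graphs.* Every symbol of the finite alphabet $\Sigma$ has an *in-rank* and an *out-rank*. We let $d\ge 1$ be a bound on their sum. A node labelled $\sigma$ has the corresponding numbers of ordered *in-ports* and *out-ports*. An *open DAG* consists of finitely many labelled nodes, and of edges that each lead from an out-port (the *source*) to an in-port (the *target*). Every port lies on at most one edge, and there is no directed cycle. A port on no edge is *free*, and a *DAG* is an open DAG without free ports. Its *size* is the number of its nodes and edges. A *root* is a node of in-rank 0. The words *component*, *connected*, and *tree* refer to the underlying undirected multigraph. Whenever graphs are combined, we take disjoint copies.

Throughout, $m$ is the size of the largest counterexample returned by the teacher.

*Programs.* A *program* is a sequence of definitions of open DAGs. Each definition lists some nodes, some copies of previously defined open DAGs together with their free ports, and some edges between the listed ports. In other words, it is a straight-line hyperedge replacement grammar. A membership query is *succinct* if its argument is given by a program. Succinct queries are only used in Section 5.

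## 3 Regular DAG languages

In this section, we recall DAG automata and show that unambiguous ones can be parsed efficiently. We then introduce the operations from which our queries are built.

### 3.1 DAG automata

**Definition 1 (DAG automaton, see [6]).** A *DAG automaton* is a triple $A=(Q,\Sigma,R)$, where $Q$ is a finite set of states and $R$ is a set of *rules*. A rule consists of a symbol and an assignment of a state to each of its ports. A *run* on an open DAG assigns states to all ports, so that the two ports of each edge agree and every node matches a rule. A DAG is *accepted* if it has a run, and $\mathcal L(A)$ is the set of nonempty connected accepted DAGs.

A DAG is accepted if and only if all its components are in $\mathcal L(A)$, so acceptance can be tested by membership queries. This also holds in the succinct case. By splitting the definitions of a program into components, one after the other, we obtain polynomially many programs that together describe every component.

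**Definition 2.** The automaton $A$ is

- *top-down deterministic* if a rule is determined by its symbol and the states at its in-ports,
- *unambiguous* if every DAG has at most one run, and
- *strongly unambiguous* if this also holds for every infinite DAG whose directed paths have bounded length.

Bottom-up determinism is obtained by reversing all edges, so we only treat the top-down case and call it *deterministic*. Deterministic automata are strongly unambiguous, by induction on the length of the longest path that ends in a node. So are unambiguous string and tree automata, because a connected DAG of bounded height with all out-ranks at most 1 is finite. The usual product construction preserves strong unambiguity.

The membership problem for DAG automata is NP-complete [7]. Unambiguity removes this obstacle. The proof realises a fractional solution by a finite cover, an idea known from coding theory [20].

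**Theorem 3.** *Given an unambiguous DAG automaton $A$ and a DAG $g$, it can be decided in polynomial time whether $A$ accepts $g$.*

*Proof.* Introduce a variable $\mu_v(r)\ge0$ for each node $v$ and each rule $r$ for its label, and require that $\sum_r\mu_v(r)=1$. For each edge $e$ and state $q$, require that the rules assigning $q$ to $e$ have the same total weight $\mu_e(q)$ at both ends of $e$. Feasibility of this system is decidable in polynomial time [12], and every run is a solution.

Conversely, let $\mu$ be a rational solution with common denominator $k$. For every node $v$ and pair of rules $(r,r')$, take $k^2\mu_v(r)\mu_v(r')$ copies of $v$, and label their ports with pairs of states according to $(r,r')$. Exactly $k^2\mu_e(q)\mu_e(q')$ copies of the source of $e$ are labelled $(q,q')$, and equally many copies of its target. Join these bijectively. The result is a DAG, since a cycle in it would project to a closed walk in $g$.

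Both coordinates of the labelling are runs, so they coincide. Thus only one rule has positive weight at each node, and $\mu$ is a run on $g$. ∎

### 3.2 Link concatenation

**Definition 4 (Link).** A *link* is an open DAG with exactly one free in-port, its *entry*, and exactly one free out-port, its *exit*, such that no directed path, not even an empty one, leads from the node of the entry to the node of the exit. The *concatenation* $xy$ joins the exit of $x$ to the entry of $y$. The *closure* $x^\circ$ joins the exit of $x$ to its own entry.

Clearly $xy$ is a link and $x^\circ$ is a DAG. Conversely, deleting an edge $e$ from a DAG $g$ yields a link, which we denote by $(g,e)$. To *insert* a link $y$ into an edge is to replace the edge by one from its source to the entry of $y$ and one from the exit of $y$ to its target.

**Observation 5.** Joining a free out-port to a free in-port through a link never creates a cycle. If $x=(g,e)$, then inserting $y$ into $e$ turns $g$ into $(xy)^\circ$.

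## 4 MAT learnability of deterministic automata

In this section, $A=(Q,\Sigma,R)$ is deterministic and $L=\mathcal L(A)$. We repeatedly use the fact that the states at the out-ports of a node are determined by that node and its ancestors, provided that none of these has a free in-port.

### 4.1 A Nerode relation on edges

**Definition 6 (Probe).** A *probe* is a link $x$ such that $x^\circ$ is accepted. The state of the closing edge in the run on $x^\circ$ is denoted by $st(x)$. For probes $x$ and $y$, we write $x\to y$ if $y$ has a run with $st(x)$ at its entry, and $x\leftrightarrow y$ if $x\to y$ and $y\to x$.

Every run on a probe $x$ has $st(x)$ at the exit, because the exit cannot be reached from the entry. This has the following consequences.

**Observation 7.** For probes $x_1,\dots,x_k$, the DAG $(x_1\cdots x_k)^\circ$ is accepted if and only if $x_1\to x_2\to\dots\to x_k\to x_1$. If $st(x)=st(y)$, then $x\leftrightarrow y$.

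The learner can thus observe the relation $\to$ along cycles, though not directly for a single pair. The observation table is designed with this in mind.

**Definition 8 (Observation table).** An *observation table* consists of a finite *sample* $D\subseteq L$ and a finite set $W$ of probes. Let $S$ be the set of all probes $(g,e)$ with $g\in D$. Every $w\in W$ is stored with an *anchor* $x\in S$ such that $st(w)=st(x)$.

The components of the graph $(S,\leftrightarrow)$ are called *clusters*. The *tests* of a cluster are its members and the probes anchored in it. For $x,y\in S$, we let $x\equiv y$ if they belong to the same cluster and, for every test $z$ of that cluster, $x\to z$ if and only if $y\to z$.

If $z$ is a test of the cluster of $x$, then there is a sequence $z=z_0\leftrightarrow z_1\leftrightarrow\dots\leftrightarrow z_k=x$ in which $z_1,\dots,z_k$ are distinct members of $S$. We fix one and write $route(z,x)=z_0\cdots z_k$.

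**Lemma 9.** *Let $x,y\in S$.*

1. *If $st(x)=st(y)$, then $x\equiv y$. Hence $\equiv$ has at most $|Q|$ classes.*
2. *If $x\equiv y$, then $x\leftrightarrow y$.*
3. *If $x\not\equiv y$, then this remains true when $D$ or $W$ is enlarged.*
4. *The relation $\equiv$ can be computed with membership queries, in time polynomial in the size of the table.*

*Proof.* Item 1 follows from Observation 7, since whether $x\to z$ holds depends on $x$ only through $st(x)$. For Item 2, use $x$ and $y$ themselves as tests.

For Item 3, suppose that $x\equiv y$ in the larger table. Then $x\leftrightarrow y$, so they share a cluster in the smaller table too. The tests of that cluster are still tests of their cluster in the larger table, so $x$ and $y$ agree on them.

For Item 4, the clusters are found by testing $(xy)^\circ$ for all $x,y\in S$. If $z$ is a test of the cluster of $x$, then $x\to z$ if and only if $route(z,x)^\circ$ is accepted. ∎

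For a node $v$ of a sample graph, let $in_i(v)$ and $out_j(v)$ be the members of $S$ given by its $i$th incoming and $j$th outgoing edge.

**Definition 10.** The *hypothesis* $H$ has the classes of $\equiv$ as states. For each sample node $v$, it has the rule with the label of $v$ that assigns $[in_i(v)]$ to the $i$th in-port and $[out_j(v)]$ to the $j$th out-port.

By Lemma 9, the map $st(x)\mapsto[x]$ is well defined. It takes the rules of $A$ that are used on the sample onto the rules of $H$.

### 4.2 The learning algorithm

A *separator* for $x\equiv y$ is a probe $w$ such that $st(w)=st(x)$ and $(wy)^\circ$ is not accepted.

**Lemma 11.** *Adding a separator for $x\equiv y$ to $W$, with anchor $x$, increases the number of classes of $\equiv$.*

*Proof.* Since $x\to y$ and $st(w)=st(x)$, we have $w\to y$. As $(wy)^\circ$ is rejected, $y\not\to w$. However, $x\to w$, so the new test distinguishes $x$ from $y$. By Lemma 9, no classes are merged. ∎

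Separators come from two sources. In both, we look for a change of answer in a sequence of gradually modified inputs, as Rivest and Schapire do for strings [17].

**Lemma 12.** *If $H$ is not deterministic, then a separator can be found in polynomial time. Its size is $O(m|S|+m^2)$ plus the size of at most one member of $W$.*

*Proof.* There are equally labelled sample nodes $v,v'$, of in-rank $\ell$ say, such that $in_i(v)\equiv in_i(v')$ for all $i$, while $x=out_j(v)$ and $x'=out_j(v')$ are inequivalent for some $j$.

After possibly exchanging $v$ and $v'$, the cluster of $x$ has a test $z$ with $x\to z$ and $x'\not\to z$. If $x$ and $x'$ share a cluster, this holds by definition. Otherwise $x\leftrightarrow x'$ fails, so we may assume $x'\not\to x$ and take $z=x$.

Let $g_0$ be the sample graph of $v$, with $route(z,x)$ inserted into the $j$th outgoing edge of $v$. By Observation 7, it is accepted. For $i=1,\dots,\ell$, obtain $g_i$ from $g_{i-1}$ by inserting $in_i(v')$ into the $i$th incoming edge $e_i$ of $v$. In a run on $g_\ell$, the node $v$ would receive the same states as $v'$, and would therefore send $st(x')$ into $z$. Hence $g_\ell$ is rejected.

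Choose $i$ such that $g_{i-1}$ is accepted and $g_i$ is not, and let $w=(g_{i-1},e_i)$. The insertions have not changed the ancestors of the source node of $e_i$, so $st(w)=st(in_i(v))$. Thus $w$ is a separator for $in_i(v)\equiv in_i(v')$.

The learner tries both orders of $v,v'$ and all tests $z$. The argument of the previous paragraph applies to any change from acceptance to rejection that it finds. ∎

**Lemma 13.** *If $H$ is deterministic and $g\in\mathcal L(H)\setminus L$ is a counterexample, then a separator of size $O(m^2)$ can be found in polynomial time.*

*Proof.* Compute the run of $H$ on $g$. For each node $v$ of $g$, choose a sample node $\hat v$ that gives rise to the rule used at $v$. Take a copy $g_v$ of its sample graph, and identify $v$ with the copy of $\hat v$. The disjoint union of the graphs $g_v$ is accepted.

We now create the edges of $g$ one at a time, treating the outgoing edges of every node before its incoming edges. Let $e$ lead from out-port $j$ of $u$ to in-port $i$ of $v$, and let $x_e=in_i(\hat v)$ and $y_e=out_j(\hat u)$. The run of $H$ shows that $x_e\equiv y_e$. We perform two steps.

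(a) Insert $y_e$ into the edge that enters in-port $i$ of $v$.

(b) Exchange the targets of the edge that leaves this copy of $y_e$ and the edge that leaves out-port $j$ of $u$.

Every intermediate graph consists of the nodes of $g$, directly joined by some of the edges of $g$, and of blocks of the form $g_v-v$ or $y_e$. No directed path enters a block and leaves it again. For $g_v-v$, such a path would give a cycle through $v$ in $g_v$. The intermediate graphs are therefore acyclic.

Step (b) preserves acceptance. When it is performed, no incoming edge of $u$ has been treated, so the ancestors of $u$ are as in $g_u$. Both exchanged edges thus carry the state $st(y_e)$.

The final graph has $g$ as a component and is rejected. Hence some step (a) turns an accepted graph $g'$ into a rejected one, by inserting $y_e$ into an edge $e'$. The source node of $e'$ is a proper ancestor of $v$ in $g_v$, and its ancestors are never changed. It follows that $w=(g',e')$ satisfies $st(w)=st(x_e)$, and is a separator for $x_e\equiv y_e$. ∎

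**Algorithm 1:** Learning deterministic DAG automata

```
D ← ∅;  W ← ∅
while true do
    compute ≡ and H
    if H is not deterministic then
        add a separator to W                 (Lemma 12)
    else
        g ← EQUALS?(H)
        if g = ⊥ then return H
        else if g ∈ L then add g to D
        else add a separator to W            (Lemma 13)
```

**Theorem 14.** *Let $L$ be recognised by a deterministic DAG automaton $(Q,\Sigma,R)$. Algorithm 1 makes at most $|Q|+|R|+1$ equivalence queries and runs in time polynomial in $|Q|$, $|R|$, and $m$. It returns a deterministic DAG automaton for $L$ with the least possible number of states and of rules.*

*Proof.* By Lemmas 9 and 11, at most $|Q|$ separators are added. If the run of $A$ on $g\in L$ uses only rules that are already used on the sample, then its image under $st(x)\mapsto[x]$ is a run of $H$. Every positive counterexample therefore uses a new rule of $A$, so $|D|\le|R|$. This bounds the number of iterations.

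We have $|S|\le m|R|$. By Lemmas 12 and 13, each new separator increases the maximal size of a member of $W$ by $O(m^2|R|)$. The table thus has polynomial size, and each iteration takes polynomial time.

The returned automaton recognises $L$ and has at most $|Q|$ states and $|R|$ rules. Since the analysis applies to every deterministic automaton for $L$, it is minimal. ∎

Notice that no bound on the ranks was needed, and that all queries were explicit graphs.

## 5 MAT learnability of unambiguous automata

From here on, $A=(Q,\Sigma,R)$ is unambiguous and $L=\mathcal L(A)$. Until the end of the section, we assume that the learner knows $n=|Q|\ge2$. An upper bound is enough, since unused states can be added. Membership queries are succinct, and *polynomial* means polynomial in $|\Sigma|$, $n^d$, and $m$. As in [14], the target is thus measured by the size of a full transition table. All arithmetic is in $\mathbb F$.

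### 5.1 Thin links

For a link $x$, let $M_x[p,q]$ be the number, modulo 2, of runs on $x$ with $p$ at the entry and $q$ at the exit. Then $M_{xy}=M_xM_y$. We abbreviate $\operatorname{tr}(M_x)$ by $\operatorname{tr}(x)$. By unambiguity, $\operatorname{tr}(x)=1$ if and only if $x^\circ$ is accepted, so traces can be queried.

In Section 4, a probe passed no information from its entry to its exit. The corresponding notion here is that of a *thin* link, meaning one whose matrix has rank at most 1.

**Lemma 15.** *For every link $x$, the link $x^{2n}$ is thin.*

*Proof.* Consider the multigraph on $Q$ with an arc from $p$ to $q$ for each run on $x$ with $p$ at the entry and $q$ at the exit. Its closed walks of length $k$, with a distinguished starting point, correspond to the runs on $(x^k)^\circ$. There is at most one of these for each $k$. Hence the multigraph has no cycle, except possibly a single loop at some state $p$.

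If there is no loop, then $M_x^n=0$. Otherwise, a walk of length $2n$ visits $p$ in both of its halves and stays at $p$ in between. So $M_x^{2n}$ is the product of column $p$ and row $p$ of $M_x^n$. ∎

The next lemma produces thin links on demand. The descent in rank along words of the form $wxw$ is a familiar device in the theory of matrix semigroups.

**Lemma 16.** *Let $x_1,\dots,x_k$ be links such that $B=\sum_iM_{x_i}$ has trace 1. With $O(nk^2)$ trace queries, one can find a thin link $z$ with $\operatorname{tr}(BM_z)=1$. It is obtained from $x_1,\dots,x_k$ by $n$ definitions.*

*Proof.* Let $w$ be a concatenation of the given links with $\operatorname{tr}(BM_w)=1$. Initially, $w$ is empty and $M_w$ is the identity. Since

$$1=\operatorname{tr}(BM_wBM_w)=\sum_i\operatorname{tr}(BM_{wx_iw}),$$

we can find an $i$ with $\operatorname{tr}(BM_{wx_iw})=1$ by $k^2$ queries. Replace $w$ by $wx_iw$, and let $z$ be the result of $n$ such steps.

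The rank never increases. Suppose that a step leaves it at some $r\ge2$. Then multiplication by $M_{x_iw}$ maps the row space of $M_w$ onto itself. All powers of $M_{x_iw}$ then have rank at least $r$, contrary to Lemma 15. Hence $z$ is thin. ∎

For a link $z$ found in this way, write $M_z=a_zb_z$ with a column vector $a_z$ and a row vector $b_z$. The learner does not know these vectors, but it can find an $i$ with $\operatorname{tr}(x_iz)=1$. We call $z^\dagger=x_i$ the *partner* of $z$. It satisfies

$$b_zM_{z^\dagger}a_z=1,\qquad\text{and hence}\qquad M_zM_{z^\dagger}M_z=M_z. \tag{1}$$

### 5.2 The learning algorithm

The learner collects a set $Z$ of thin links with partners. Inserting one of them into an edge has the effect of cutting that edge.

**Definition 17 (Capped DAG).** A *capped DAG* $c$ is an open DAG in which every free port carries a member of $Z$, its *cap*. A free port with cap $z$ and state $q$ has weight $a_z[q]$ if it is an out-port, and $b_z[q]$ if it is an in-port. The *value* $f(c)$ is the sum, over all runs of $A$ on $c$, of the product of these weights.

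We write $c[e{:}z]$ for the result of deleting the edge $e$ and capping both its ports with $z$. A *star* is a capped DAG with one node.

The function $f$ is multiplicative over disjoint unions, and on DAGs it indicates acceptance. To query the value of a capped DAG, we must complete it to a DAG.

**Definition 18 (Host).** Let $c$ and $c'$ be capped DAGs, where $c'$ may be empty and $f(c')=1$. Suppose that the free ports of their disjoint union are arranged in pairs, each consisting of an out-port and an in-port with the same cap $z$. Join each such pair through a link with matrix $M_z$. The resulting DAG is a *host* for $c$.

Since $M_z=a_zb_z$, the joins do not change the value. Every DAG is a host for itself.

**Observation 19.** Let $K$ be a host for $c$.

1. We have $f(K)=f(c)$.
2. If $e$ is an edge of $c$ and $x=(K,e)$, then $(xz)^\circ$ is a host for $c[e{:}z]$. Thus $\operatorname{tr}(x)=f(c)$ and $\operatorname{tr}(xz)=f(c[e{:}z])$.
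3. If $f(c)=1$, then $K$ is a host for every component of $c$.

**Definition 20 (Linear observation table).** A *linear observation table* is a tuple $(X,Z,C,P)$. Here, $P$ is a set of stars of value 1, each stored with a host, $X$ is a set of links, and $C\subseteq Z$ is such that every $x\in X$ satisfies

$$\operatorname{tr}(x)=\sum_{z\in C}\operatorname{tr}(xz). \tag{2}$$

The *hypothesis* $H$ is the DAG automaton with state set $C$ whose rules are the stars in $P$ with all caps in $C$. If $c$ has all its caps in $C$, then $h(c)$ is the number, modulo 2, of runs of $H$ on $c$ that assign to every free port its cap. We let $\mathcal L_\oplus(H)$ be the set of nonempty connected DAGs $g$ with $h(g)=1$.

The function $h$ is multiplicative, and $h(c)=\sum_{z\in C}h(c[e{:}z])$ for every edge $e$.

The procedure ADDTEST$(x)$ requires that $x$ violates (2). It adds $x$ to $X$, and solves (2) as a linear system for the characteristic vector of $C$. If there is no solution, then Gaussian elimination provides a set $X'\subseteq X$ such that $B=\sum_{y\in X'}M_y$ satisfies $\operatorname{tr}(B)=1$ and $\operatorname{tr}(BM_z)=0$ for all $z\in Z$. The procedure then adds the link given by Lemma 16 to $Z$ and tries again.

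**Lemma 21.** *Starting from the empty table, $|X|\le n^2$ and $|Z|\le n^2$ hold at all times. In particular, ADDTEST terminates.*

*Proof.* When a link is added to $Z$, the linear map $M\mapsto\operatorname{tr}(BM)$ vanishes on the matrices of the old members but not on that of the new one. When a link is added to $X$, the same is true of $M\mapsto\operatorname{tr}(M)+\sum_{z\in C}\operatorname{tr}(MM_z)$. Both families of $n\times n$ matrices are thus linearly independent. ∎

A *witness* is a capped DAG $c$ with caps in $C$ and $f(c)\ne h(c)$, given together with a host.

**Lemma 22.** *Let $c$ be a witness with host $K$.*

1. *If $e$ is an edge of $c$, then either $(K,e)$ violates (2), or $c[e{:}z]$ is a witness for some $z\in C$.*
2. *If $c$ has no edges, then it contains a star of value 1 that is not in $P$, and $K$ is a host for this star.*

*Proof.* If $(K,e)$ satisfies (2), then $f(c)=\sum_{z\in C}f(c[e{:}z])$ by Observation 19. The same identity holds for $h$, so $f$ and $h$ differ on some term.

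If $c$ has no edges and all its stars are in $P$, then $f(c)=h(c)=1$, which is impossible. So some star is not in $P$. Then $h(c)=0$ and $f(c)=1$, and Observation 19 applies. ∎

The learner starts with the empty table and repeatedly submits $\mathcal L_\oplus(H)$. For each counterexample $g$, it calls EXTEND$(g,g)$.

**Algorithm 2:** The procedure EXTEND

```
Data: a witness c with host K
while c has an edge e do
    x ← (K, e)
    if x violates (2) then
        ADDTEST(x);  return
    choose z ∈ C with tr(xz) ≠ h(c[e:z])
    c ← c[e:z];  K ← (xz)°
add to P a star of c that is not in P, with host K
```

**Theorem 23.** *For every unambiguous target, the learner returns an automaton $H$ with $\mathcal L_\oplus(H)=L$ after at most $n^2+|\Sigma|n^{2d}+1$ equivalence queries. It makes polynomially many succinct membership queries, each of polynomial size. Its running time is polynomial, apart from polynomially many evaluations of $h$ on counterexamples with some edges cut.*

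*Proof.* By Lemma 22, each call of EXTEND enlarges $X$ or $P$. By Lemma 21, $|X|\le n^2$ and $|P|\le|\Sigma|n^{2d}$.

The learner keeps a single program. It has a definition for every link in $X$ and $Z$, and one for $K-v$ whenever a star with node $v$ and host $K$ is added to $P$. Each of these open DAGs has at most $\max(d,2)$ free ports. A host that occurs in EXTEND is a counterexample with previously defined links inserted, and Lemma 16 adds $n$ definitions per member of $Z$. The program therefore grows by a polynomial amount in each round. ∎

On counterexamples of bounded treewidth, $h$ can be evaluated in polynomial time by dynamic programming [7]. We next handle arbitrary counterexamples.

### 5.3 Evaluating the hypothesis

The automaton $H$ may well be ambiguous, so Theorem 3 does not apply to it. Instead, we use a linear version of arc consistency [13]. This procedure can fail, but if $A$ is strongly unambiguous, then every failure lets us enlarge the table.

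Let $c$ be a capped DAG with caps in $C$ and edge set $E$, and let $\tau=2n|E|$. If a port $s$ lies on an edge, then $\bar s$ denotes the other port of that edge. The *branches* at $s$ are defined inductively.

- A branch of depth 0 is a cap from $C$.
- A branch of depth $t+1$ has a copy of the node of $s$ as its *top node*. The port $s$ is *distinguished* and left uncapped. Ports that are free in $c$ keep their caps. To every other port $s'$ we attach a branch of depth $t$ at $\bar{s'}$, as a cap if $t=0$ and otherwise by an edge to its distinguished port.

Branches are stored with shared sub-branches. For branches $T$ at $s$ and $U$ at $\bar s$ of positive depth, $TU$ is the capped tree obtained by joining their distinguished ports. An *obstruction* consists of branches $T_1,T_2$ at some port $s$ and $U_1,U_2$ at $\bar s$, all of depth $\tau$, such that the matrix $(h(T_iU_j))_{i,j}$ is nonsingular.

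**Lemma 24.** *There is a procedure EVALUATE that, without queries and in time polynomial in $|\Sigma|$, $n^d$, and the size of $c$, returns either $h(c)$ or an obstruction.*

*Proof.* For a branch $T$ of positive depth, let $h_T[z]$ be the $h$-value of $T$ with the cap $z$ at its distinguished port. For a branch of depth 0, let $h_T$ be the corresponding unit vector. Let $V_s^t\subseteq\mathbb F^C$ be spanned by the vectors of the branches of depth $t$ at $s$.

The vector of a branch is a multilinear function of the vectors of its immediate sub-branches. Since $V_s^0=\mathbb F^C$, it follows by induction that $V_s^{t+1}\subseteq V_s^t$. It also follows that we can compute, for $t=1,\dots,\tau$, branches whose vectors form a basis of $V_s^t$. For each $s$ and $t$, we try the at most $|C|^{d-1}$ combinations of basis branches from the previous level.

We have $h(TU)=\langle h_T,h_U\rangle$. If the bilinear form has rank at least 2 on $V_s^\tau\times V_{\bar s}^\tau$ for some $s$, then there is an obstruction among the basis branches, and we return it. Assume that this does not happen.

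For an edge $e$ with source $s$ and a level $t$, let $r$ be the rank of the form on $V_s^t\times V_{\bar s}^t$. Choose $\alpha_1,\dots,\alpha_r\in V_s^t$ and $\beta_1,\dots,\beta_r\in V_{\bar s}^t$ with $\langle\alpha_i,\beta_j\rangle=\delta_{ij}$, and let $\Pi_e^t=\sum_i\beta_i\alpha_i^{\mathsf T}$. These vectors are dual bases modulo the kernels of the form, so

$$\alpha^{\mathsf T}\Pi_e^t\beta=\langle\alpha,\beta\rangle\qquad\text{for all }\alpha\in V_s^t,\ \beta\in V_{\bar s}^t. \tag{3}$$

Given a matrix $\Pi_e$ for each edge, consider all assignments of states in $C$ to the ports of $c$ that respect the caps and match a rule of $H$ at every node. The two ports of an edge need not agree. Let $\Phi$ be the sum, over these assignments, of

$$\prod_{e\in E}\Pi_e[\text{state at the source of }e,\ \text{state at the target of }e].$$

By (3), each $\Pi_e^0$ is the identity, so at level 0 we have $\Phi=h(c)$.

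We pass from level $t$ to level $t+1$ one edge at a time. When the edge $e$ with source $s$ is treated, expand the matrices of all other edges into their rank-one terms. In each resulting term, every port $s'$ on another edge is weighted by a vector from $V_{\bar{s'}}^t$. Hence $\Phi$ is a sum of terms $\gamma\,\alpha^{\mathsf T}\Pi_e\beta$, where $\alpha\in V_s^{t+1}$, $\beta\in V_{\bar s}^{t+1}$, and $\gamma\in\mathbb F$ do not depend on $\Pi_e$. By (3), replacing $\Pi_e^t$ with $\Pi_e^{t+1}$ does not change $\Phi$.

At level $\tau$, every matrix has rank at most 1. The sum $\Phi=h(c)$ is then a product with one factor per node, and each factor is computed directly from the rules. ∎

**Lemma 25.** *If $A$ is strongly unambiguous, then the matrix $(f(T_iU_j))_{i,j}$ of every obstruction is singular.*

*Proof.* Call a state *admissible* at a free port of $c$ if it has weight 1 there. For each port $s$ on an edge, let $Q_s^0=Q$. Let $Q_s^{t+1}$ consist of the states assigned to $s$ by those rules of $A$ for its node that assign an admissible state to every free port, and a state in $Q_{\bar{s'}}^t$ to every remaining port $s'\ne s$. These $2|E|$ sets decrease with $t$, and are constant once a step changes none of them. Thus $Q_s^{\tau}=Q_s^{\tau+1}$ for all $s$.

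For a branch $T$ of depth $t\ge1$ at $s$, define $f_T[q]$ like $f$, but summing only over runs with $q$ at the distinguished port. By induction, $f_T[q]=0$ for $q\notin Q_s^t$. Since $f(TU)=\sum_qf_T[q]f_U[q]$, it suffices to show that $Q_s^\tau\cap Q_{\bar s}^\tau$ has at most one element.

Let $\tilde c$ be the possibly infinite tree obtained by continuing the construction of branches at $s$ and $\bar s$ without a depth limit, and joining the two sides by a central edge. Because the sets $Q^\tau$ are stable, every state in the intersection extends from the central edge, node by node, to a run on $\tilde c$ that is admissible at all free ports.

To each free out-port of $\tilde c$ with cap $z$, attach the infinite chain $zz^\dagger zz^\dagger\cdots$. To each free in-port with cap $z$, attach $\cdots z^\dagger zz^\dagger z$. By (1), there are states $p,p'$ with $b_z[p]=M_{z^\dagger}[p,p']=a_z[p']=1$. So $z^\dagger$ has a run from $p$ to $p'$. Moreover, $z$ has a run from $q$ to $q'$ whenever $a_z[q]=b_z[q']=1$. Every admissible state therefore extends along its chain.

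The resulting graph has no free ports. Its directed paths have bounded length, since those in $\tilde c$ project to paths in $c$ and no path crosses a link. By strong unambiguity it has at most one run, so the intersection has at most one element. ∎

An obstruction thus reveals a difference between $f$ and $h$, but on trees that may be exponentially large and have no hosts yet. A *shared tree* is a capped tree given as a top node with a cap from $C$ or a stored branch attached to each port. Its $h$-value is computed from the vectors of these branches. Each $T_iU_j$ is a shared tree, with the top node of $T_i$ as its top node. Cutting an edge at the top node of a shared tree yields two shared trees.

**Lemma 26.** *Given a shared tree $c$ with $h(c)=1$, a program for a host of $c$ can be constructed in polynomial time.*

*Proof.* There is a run of $H$ on $c$ that respects the caps. By dynamic programming, we find one whose restriction to a stored branch depends only on that branch and the state at its distinguished port. The run turns every node $v$ into a star in $P$. Let $K_v$ be a copy of its host. The union of the $K_v$ is a host for $c$ with all edges cut and capped according to the run.

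We restore the edges one at a time. Consider an edge from $u$ to $v$ with state $z$. Its port at $u$ currently leads into a link $y$, and its port at $v$ is fed by a link $y'$, both with matrix $M_z$. These links are distinct: as $c$ is a tree, the parts assembled so far around $u$ and around $v$ are disjoint. Join the two ports directly, and join the exit of $y'$ through $z^\dagger$ to the entry of $y$. By (1), the merged link $y'z^\dagger y$ has matrix $M_z$, so we again have a host.

For each stored branch and each state at its distinguished port, consider the part of the host that stems from its nodes. It is an open DAG with two free ports. It consists of the top node $v$, the previously defined graph $K_v-v$, at most $d$ partners, and the corresponding parts for the immediate sub-branches. One definition for each pair of a branch and a state, and one for the top node of $c$, thus suffice. ∎

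**Lemma 27.** *If $A$ is strongly unambiguous, then an obstruction can be used to enlarge $X$ or $P$ in polynomial time.*

*Proof.* Let $c_1$ be the disjoint union of $T_1U_1$ and $T_2U_2$, and $c_2$ that of $T_1U_2$ and $T_2U_1$. By the definition of an obstruction, $h(c_1)\neq h(c_2)$. After renumbering, we may assume that $h(c_1)=1$. Lemma 26 provides a host for $c_1$, and exchanging the targets of the two central edges turns it into a host for $c_2$. By Lemma 25, $f(c_1)=f(c_2)$. Hence one of the two is a witness, and testing a host tells us which.

Whenever a witness is the union of two shared trees, we can pass to one of them. If its $f$-value is 1, then its host serves both trees by Observation 19, and we take one with $h$-value 0. If its $h$-value is 1, then we build hosts for both trees by Lemma 26, and take one with $f$-value 0.

Now let the witness be a single shared tree, and apply Lemma 22 to an edge at its top node. Either we find a link that violates (2) and call ADDTEST, or we cut the edge and pass to a component. That component has the same top node with one edge fewer, or is a capped sub-branch. After at most $d(\tau+1)$ steps, we have called ADDTEST or reached a star, which by Lemma 22 can be added to $P$.

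When we descend into a sub-branch and keep the host, we expand one occurrence of a definition from Lemma 26. The new top node and its edges then appear explicitly in the last definition of the host. Each step therefore adds a polynomial amount to the program. ∎

Let $\mathcal L_*(H)$ be the set of nonempty connected DAGs on which EVALUATE returns the value 1. We regard the parameter $n$ as part of this hypothesis. By Lemma 24, its uniform membership problem is solvable in polynomial time.

**Theorem 28.** *Strongly unambiguous DAG automata can be learnt from equivalence queries and succinct membership queries in time polynomial in $|\Sigma|$, $n^d$, and $m$. Every hypothesis, including the final one, can be evaluated in polynomial time.*

*Proof.* The learner of Section 5.2 now submits $\mathcal L_*(H)$, and applies EVALUATE to each counterexample $g$. If a value is returned, then $h(g)\ne f(g)$, and the learner runs EXTEND$(g,g)$ with EVALUATE supplying the values of $h$. As soon as any call returns an obstruction, it switches to Lemma 27.

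Each counterexample thus enlarges $X$ or $P$, with polynomially many steps and a polynomial addition to the program. The number of rounds is bounded as in Theorem 23. ∎

It remains to remove the assumption that $n$ is known. The learner tries the bounds $2,4,8,\dots$ in turn. It abandons an attempt if a step fails, or if it exceeds the limits proved above for the current bound and the largest counterexample seen so far. An attempt only returns after the teacher has answered $\bot$, so its output is correct. The first bound that is at least $n$ succeeds, and $(2n)^d\le n^{2d}$. All bounds in Theorems 23 and 28 therefore remain polynomial.

We do not know whether Theorem 28 extends to all unambiguous automata, or whether it holds with explicit membership queries.

## 6 Single-rooted DAGs

The graphs considered in [5] have a single root, whereas our queries have many. Let $\mathcal L_1(A)$ be the set of DAGs in $\mathcal L(A)$ with exactly one root. We close by showing that this restriction destroys learnability.

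Angluin and Kharitonov [2] prove that finite intersections of deterministic string automata are not polynomially predictable with membership queries, provided that testing quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers is intractable. A polynomial-time MAT learner whose hypotheses can be evaluated in polynomial time yields such a predictor for its class, by replacing equivalence queries with random sampling [1].

**Theorem 29.** *Under any of these three assumptions, the languages $\mathcal L_1(A)$, where $A$ is deterministic and $d=4$, have no polynomial-time MAT learner whose hypotheses can be evaluated in polynomial time.*

*Proof.* Let $B_1,\dots,B_k$ be deterministic string automata over $\Delta$. By adding automata that accept everything, we may assume that $k$ is the size bound given to the predictor.

We use the symbols $\vdash_i$, $\dashv_i$, and $a_i$, for $a\in\Delta$ and $1\le i\le k$. Every symbol except $\vdash_1$ has a *control* in-port, and every symbol except $\dashv_k$ has a control out-port. In addition, $a_i$ and $\dashv_i$ have a *data* in-port, and $\vdash_i$ and $a_i$ have a data out-port.

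On control ports, $A$ simulates a deterministic automaton for

$$\vdash_1\cdots\vdash_k\ \{a_1\cdots a_k\mid a\in\Delta\}^*\ \dashv_1\cdots\dashv_k .$$

On data ports of index $i$ it simulates $B_i$, starting at $\vdash_i$ and requiring a final state at $\dashv_i$. The $k+1$ state sets are disjoint. The automaton $A$ is deterministic and has polynomial size.

In an accepted DAG, the control edges partition the nodes into paths that start at roots. If there is only one root, then there is only one such path, and it encodes a string $w\in\Delta^*$. The data edges of index $i$ form a single path through all nodes of index $i$. By acyclicity, it visits them in the same order as the control path. The DAG is thus determined by $w$. Calling it $g(w)$, we have

$$\mathcal L_1(A)=\{\,g(w)\mid w\text{ is accepted by all of }B_1,\dots,B_k\,\}.$$

The map $w\mapsto g(w)$ depends only on $k$ and $\Delta$. It can be computed and inverted, and its image recognised, in polynomial time. Examples and membership queries can therefore be translated, and a predictor for $\mathcal L_1(A)$ gives one for the intersection, contrary to [2]. ∎
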